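\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\svar}{\sigma_{\mathrm{var}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Vector Bernstein Inequality\\ for Self-Normalized Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the self-normalized Bernstein inequality of \citet{ziemann}. Instead of averaging the exponential process against a prior, we maximize it over an ellipsoid and check in one step that the maximum, divided by the square root of a determinant, is a supermartingale. The printed statement of the inequality needs two corrections, as we show by example. We prove the corrected statement with the same constants, uniformly in time and under a weaker hypothesis.
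\end{abstract}

\section{Bernstein Bounds for Self-Normalized Martingales}

The error of a least squares estimator on adaptively collected data is a martingale measured in a norm that the data themselves determine. The standard tail bound for this quantity \citep{pena,abbasi} scales with the sub-Gaussian parameter of the noise. For bounded noise, \citet{ziemann} showed that after a burn-in this parameter can be replaced by the variance, with a leading constant close to one. His proof is PAC-Bayesian. It places a uniform prior on one ellipsoid and a uniform posterior on a second, random ellipsoid, which has to be fitted inside the first. This note gives a proof that needs neither distribution. Its main steps are completing a square and expanding the exponential function to second order.

The setting is as follows. Let $(\mathcal{F}_t)_{t\geq 0}$ be a filtration and write $\E_t$ for expectation given $\mathcal{F}_t$. For $k\in\N$, let $X_k\in\R^d$ be $\mathcal{F}_{k-1}$-measurable and let $W_k\in\R$ be $\mathcal{F}_k$-measurable, with $\E_{k-1}W_k=0$ and $\E_{k-1}W_k^2\leq\svar^2$ for a constant $\svar>0$. Put
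\begin{equation}
S_t\triangleq\sum_{k=1}^t W_kX_k,\qquad V_t\triangleq\sum_{k=1}^t X_kX_k^\T,\qquad \|x\|_A^2\triangleq x^\T Ax .
\end{equation}
If the $W_k$ are conditionally $\sigma_{\mathrm{subG}}^2$-sub-Gaussian and $\Gamma\succ0$, the standard bound says that with probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:subg}
\|S_t\|^2_{(V_t+\Gamma)^{-1}}\leq\sigma_{\mathrm{subG}}^2\left[\log\frac{\det(V_t+\Gamma)}{\det\Gamma}+2\log(1/\delta)\right].
\end{equation}

Variance sensitive analogues of \eqref{eq:subg} have mostly been obtained in two ways. The first integrates over a bounded set of exponential tilts. \citet{faury} use a truncated Gaussian, and \citet{chugg} extend Ziemann's nested ellipsoids to more general processes. The second follows the self-normalized norm one observation at a time, as in \citet{dani}; see \citet{zhao}, \citet{metelli} and \citet{martinez}. The closest work of this kind is that of \citet{janz}, who builds a supermartingale from the Bennett function of the norm and a log-determinant, for general bounded increments in a Hilbert space. At a fixed regularization, his rate is nearly quadratic only while the self-normalized norm is small. Ziemann's bound stays quadratic as long as the least squares error is small, and for this reason our potential is not a function of the norm alone.

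The deterministic step of our proof is borrowed from online learning. It is the usual one-step analysis of the forecaster of \citet{vovk} and \citet{azoury}, run on a bounded domain \citep[see][Chapter~7]{orabona}. Deriving tail bounds from such regret inequalities is also an established idea \citep{abbasi2,rakhlin,clerico}, and \citet{chen} relate this particular forecaster to \eqref{eq:subg}. What we add is the observation that bounding the domain makes the increments of the potential uniformly small, so that a Taylor expansion yields Ziemann's constants.

The theorem is stated next, together with its relation to the printed version. Section~\ref{sec:potential} introduces the potential and illustrates it on \eqref{eq:subg}. Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:aux} gives the two counterexamples and recalls the proof of Ville's inequality.

\subsection{The Result}

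As in \citet{ziemann}, we suppose that there are a scalar $B_W>0$ and a matrix $B_X\succ0$ such that
\begin{equation}\label{eq:bounded}
|W_k|\leq B_W\quad\text{and}\quad X_kX_k^\T\preceq B_X^2\qquad\text{for all }k\in\N .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta,\e,\nu\in(0,1)$, $\Gamma\succeq0$ and $V\succ0$. Write $s\triangleq\svar/\sqrt{1-\e}$ and $r\triangleq\nu\sqrt{d+2}/(1+\nu)$. Suppose that \eqref{eq:bounded} holds and that
\begin{equation}\label{eq:hyp}
eV\succeq\frac{\e+r^2}{\e^2}\cdot\frac{B_W^2B_X^2}{s^2}.
\end{equation}
Then with probability at least $1-\delta$, for every $t$ such that $V_t+\Gamma\succeq e(1+\nu)^2V$,
\begin{equation}\label{eq:main}
\|S_t\|^2_{(V_t+\Gamma)^{-1}}\leq\frac{(1+\alpha)^2}{1+2\alpha}\cdot\frac{\svar^2}{1-\e}\left[\log\frac{\det(V_t+\Gamma)}{\det V}+2\log(1/\delta)\right],
\end{equation}
where
\begin{equation}\label{eq:alpha}
\alpha\triangleq\left(\frac{\sqrt e\,(1+\nu)\,\|S_t/s\|_{(V_t+\Gamma)^{-1}V(V_t+\Gamma)^{-1}}}{\nu\sqrt{d+2}}-1\right)\vee0 .
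\end{equation}
In particular, one may take $t=\tau$ for any finite stopping time $\tau$.
\end{theorem}

\paragraph{Remarks on Theorem~\ref{thm:main}:}

\begin{enumerate}[leftmargin=1.5em]
\item Theorem~1 of \citet{ziemann}, which we call the \emph{printed statement}, has the conclusion \eqref{eq:main} at $t=\tau$. It omits $s$ from \eqref{eq:alpha} and assumes $eV\succeq\e^{-1}(d+2)B_W^2B_X^2$ in place of \eqref{eq:hyp}. Read literally it is false, because of two slips. First, its proof normalizes to $s=1$, and the rescaling is not carried back to $\alpha$ and $B_W$. Second, Lemma~2 of that paper requires $\|\lambda\|^2_{B_W^2B_X^2}\leq\e^2$ on the support $\{\|\lambda\|^2_{eV}\leq d+2\}$ of the prior, so $\e^{-1}$ should be $\e^{-2}$. Lemmas~\ref{lem:scale} and~\ref{lem:eps} below show that neither correction is enough without the other.

\item With both corrections, the original theorem asserts \eqref{eq:main}--\eqref{eq:alpha} under the hypothesis
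\[
eV\succeq\frac{d+2}{\e^2}\cdot\frac{B_W^2B_X^2}{s^2}.
\]
Since $\e+r^2<1+(d+2)/4<d+2$, this is more restrictive than \eqref{eq:hyp}. Theorem~\ref{thm:main} therefore contains the corrected theorem for all values of the parameters.

\item Theorem~\ref{thm:main} also gives the printed statement verbatim, with its factor $\e^{-1}$, whenever $s\geq1$ and $\nu/(1+\nu)\leq\sqrt{2\e/3}$. Indeed, in that case $\e+r^2\leq\e(d+2)$, and the right side of \eqref{eq:main} increases with $\alpha$. By Lemma~\ref{lem:eps}, for $s=1$ and small $\e$ this range of $\nu$ is optimal up to a constant factor.

\item The original proof uses the Donsker--Varadhan formula, Bernstein's bound on moment generating functions, the covariance of the uniform law on an ellipsoid, the divergence between two such laws, and a containment argument for the two ellipsoids. None of these is used below. The only probabilistic tool is Ville's inequality, which takes the place of optional stopping and Markov's inequality in the original.
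\end{enumerate}

\section{Potential Function Bounds}
\label{sec:potential}

We pass from supermartingales to tail bounds by the following classical fact.

\begin{lemma}[\citealp{ville}]\label{lem:ville}
If $(M_t)_{t\geq0}$ is a nonnegative supermartingale with $M_0=1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ we have $M_t\leq1/\delta$ for all $t$.
\end{lemma}

Given a matrix $U\succ0$ and a closed convex set $K\subseteq\R^d$ containing $0$, let $H_t\triangleq V_t+U$ and define
\begin{equation}\label{eq:potential}
Z_t(\lambda)\triangleq\langle\lambda,S_t\rangle-\frac12\|\lambda\|_{H_t}^2,\qquad
\Phi_t\triangleq\max_{\lambda\in K}Z_t(\lambda),\qquad
M_t\triangleq e^{\Phi_t}\sqrt{\frac{\det U}{\det H_t}} .
\end{equation}
Note that $M_0=1$ and that $H_t$ is $\mathcal{F}_{t-1}$-measurable. Writing $h_t\triangleq\|X_t\|^2_{H_t^{-1}}$, we also have
\begin{equation}\label{eq:det}
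\det H_{t-1}=\det(H_t-X_tX_t^\T)=(1-h_t)\det H_t .
\end{equation}

\subsection{Warm-up: The Unconstrained Maximum}

This subsection is motivation only. Let $\sigma_{\mathrm{subG}}=1$, $U=\Gamma$ and $K=\R^d$. Then $\Phi_t=\frac12\|S_t\|^2_{H_t^{-1}}$, and $M_t$ is the Gaussian mixture of \citet{abbasi}. With $a=X_t^\T H_t^{-1}S_{t-1}$, the Sherman--Morrison formula gives
\[
\Phi_t-\Phi_{t-1}=aW_t+\frac{h_tW_t^2}{2}-\frac{a^2}{2(1-h_t)} .
\]
If $G$ is an independent standard Gaussian variable, then
\[
\E_{t-1}e^{aW_t+h_tW_t^2/2}=\E_{t-1}e^{(a+\sqrt{h_t}G)W_t}\leq\E_{t-1}e^{(a+\sqrt{h_t}G)^2/2}=\frac{e^{a^2/(2(1-h_t))}}{\sqrt{1-h_t}} .
\]
By \eqref{eq:det}, $M_t$ is a supermartingale, and Lemma~\ref{lem:ville} gives \eqref{eq:subg}. This calculation needs the whole moment generating function of $W_t$ because $a$ can be large. A bounded $K$ keeps $a$ small, and then two moments suffice.

\subsection{The Constrained Maximum: Proof of Theorem~\ref{thm:main}}
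\label{sec:proof}

Dividing $W_k$, $B_W$ and $\svar$ by $s$, we may assume that $s=1$, that is, $\svar^2=1-\e$. In \eqref{eq:potential} take
\[
U=eV\qquad\text{and}\qquad K=\{\lambda\in\R^d:\|\lambda\|_U\leq r\}.
\]

\paragraph{Step 1: the increment.}
Write $Z_t(\lambda)=g(\lambda)+W_t\langle\lambda,X_t\rangle$, where $g(\lambda)\triangleq Z_{t-1}(\lambda)-\frac12\langle\lambda,X_t\rangle^2$. Let $\lambda_t$ be the unique maximizer of $g$ over $K$ and put $a\triangleq\langle\lambda_t,X_t\rangle$. Both are $\mathcal{F}_{t-1}$-measurable. The function $g$ is quadratic with Hessian $-H_t$, and $\langle\nabla g(\lambda_t),\lambda-\lambda_t\rangle\leq0$ on $K$ by optimality. Hence for $\lambda\in K$,
\[
Z_t(\lambda)\leq g(\lambda_t)+aW_t+\Big[W_t\langle\lambda-\lambda_t,X_t\rangle-\frac12\|\lambda-\lambda_t\|^2_{H_t}\Big].
\]
Here $g(\lambda_t)\leq\Phi_{t-1}-a^2/2$, and completing the square bounds the bracket by $h_tW_t^2/2$. Thus
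\begin{equation}\label{eq:increment}
\Phi_t-\Phi_{t-1}\leq u+w-\frac{a^2}{2},\qquad\text{where }u\triangleq aW_t\text{ and }w\triangleq\frac{h_tW_t^2}{2}.
\end{equation}

\paragraph{Step 2: the supermartingale.}
Let $b\triangleq\|W_tX_t\|_{U^{-1}}$, so that $b^2\leq\e^2/(\e+r^2)$ by \eqref{eq:bounded} and \eqref{eq:hyp}. Using $\lambda_t\in K$ and $H_t\succeq U$, and then the AM--GM inequality,
\[
|u|+w\leq rb+\frac{b^2}{2}\leq\frac\e2+\frac{r^2b^2}{2\e}+\frac{b^2}{2}\leq\e .
\]
Taylor's theorem now gives $e^{u+w}\leq e^u+e^\e w\leq1+u+e^\e(u^2/2+w)$. Since $\E_{t-1}u=0$ and $e^\e\,\E_{t-1}W_t^2\leq e^\e(1-\e)\leq1$, we get
\[
\E_{t-1}e^{u+w}\leq1+\frac{a^2+h_t}{2}\leq e^{(a^2+h_t)/2}.
\]
With \eqref{eq:increment} and \eqref{eq:det}, this shows that $\E_{t-1}M_t\leq e^{h_t/2}\sqrt{1-h_t}\,M_{t-1}\leq M_{t-1}$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
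2\Phi_t\leq\log\frac{\det H_t}{\det U}+2\log(1/\delta)\qquad\text{for all }t.
\end{equation}

\paragraph{Step 3: evaluation at one point.}
Suppose that $A\triangleq V_t+\Gamma\succeq(1+\nu)^2U$. Definition \eqref{eq:alpha} reads $1+\alpha=1\vee(\|A^{-1}S_t\|_U/r)$, so $\lambda\triangleq A^{-1}S_t/(1+\alpha)$ lies in $K$. From $H_t\preceq A+U\preceq(1+(1+\nu)^{-2})A$ and $\det U=e^d\det V$ we obtain
\begin{align*}
2\Phi_t&\geq2\langle\lambda,S_t\rangle-\|\lambda\|_A^2-r^2=\frac{1+2\alpha}{(1+\alpha)^2}\|S_t\|^2_{A^{-1}}-r^2,\\
\log\frac{\det H_t}{\det U}&\leq\log\frac{\det A}{\det V}+\frac{d}{(1+\nu)^2}-d .
\end{align*}
Substituting both into \eqref{eq:tail} gives \eqref{eq:main}, because
\[
r^2+\frac{d}{(1+\nu)^2}-d=\frac{2\nu(\nu-d)}{(1+\nu)^2}\leq0 .
\]
The theorem is proved.\hfill$\blacksquare$

\section{Auxiliary Results}
\label{sec:aux}

The next two lemmas justify the first remark on Theorem~\ref{thm:main} and play no part in its proof. In both, $d=1$, $X_k=B_X=1$, $\Gamma=0$, and the $W_k$ are independent and identically distributed.

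\begin{lemma}\label{lem:scale}
Without the normalization by $s$, the printed statement fails even if $\e^{-1}$ is replaced by $\e^{-2}$.
\end{lemma}

\begin{proof}
Take $\tau=1$, $\e=\nu=1/2$, $eV=4/9$ and $\delta=1/200$. Let $W_1$ equal each of $\pm1/6$ with probability $1/200$, and $0$ otherwise. Then $B_W=1/6$ and $\svar^2=1/3600$. The hypotheses hold, since $V_1=1=e(1+\nu)^2V$ and $eV\geq1/3=3\e^{-2}B_W^2$. The printed $\alpha$ is $(2|W_1|/\sqrt3-1)\vee0=0$, so the claimed bound is
\[
W_1^2\leq2\svar^2\,[\log(9e/4)+2\log200]<25\svar^2 .
\]
However, $W_1^2=100\svar^2$ with probability $1/100>\delta$.
\end{proof}

\begin{lemma}\label{lem:eps}
If $\e$ is small enough and $\nu/(1+\nu)\geq6\sqrt\e$, then the printed statement fails even for $s=1$.
\end{lemma}

\begin{proof}
Let $W_k=\sqrt{1-\e}\,\xi_k$, where $\xi_k$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. The first three moments of $\xi_k$ are $0$, $1$ and $3/2$. Thus $s=1$ and $B_W=2\sqrt{1-\e}$. Put $x=3\e$ and take
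\[
eV=3B_W^2/\e,\qquad\tau=n,\qquad\delta=\sqrt{n/V}\,e^{-n(1-\e)x^2/2}.
\]
All printed hypotheses hold for large $n$. Let $\bar\xi_n$ be the mean of $\xi_1,\dots,\xi_n$. We have $\alpha=0$ exactly when $|\bar\xi_n|\leq\frac{\nu}{1+\nu}\cdot\frac{\sqrt\e}{2(1-\e)}$, and this threshold is at least $x/(1-\e)$. When $\alpha=0$, the bound \eqref{eq:main} reads $\bar\xi_n^2\leq x^2$. It is therefore violated on the event $\{x<\bar\xi_n<x/(1-\e)\}$.

Let $I$ be the Legendre transform of $\theta\mapsto\log\E e^{\theta\xi_1}=\theta^2/2+\theta^3/4+O(\theta^4)$. Cram\'er's theorem \citep[Theorem~2.2.3]{dembo} states that $\liminf_n n^{-1}\log\mathbf{P}(\bar\xi_n\in J)\geq-\inf_JI$ for every open set $J$. Near zero, $I$ is continuous and $I(y)=y^2/2-y^3/4+O(y^4)$. So the event above has probability at least $e^{-nI(x)-o(n)}$, where
\[
I(x)=\frac{x^2}{2}\Big(1-\frac{3\e}{2}+O(\e^2)\Big)<\frac{(1-\e)x^2}{2}
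\]
for small $\e$. This probability exceeds $\delta$ once $n$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ville}]
Let $T$ be the first time at which $M_t>1/\delta$. The stopped process is a nonnegative supermartingale, so $1\geq\E M_{T\wedge n}\geq\mathbf{P}(T\leq n)/\delta$ for every $n$. Let $n\to\infty$.
\end{proof}

\end{document}
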